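# A Fixed Determinant of Analytic Orbitals is Complete in the Energy Norm, with Exactly Three Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which Slater determinants reach every fermionic state once they are multiplied by an unrestricted bosonic factor? Carleo and Rossi showed that a complex Vandermonde determinant does so in the energy norm $H^1$. We answer the question in this norm for every finite family of determinants of analytic orbitals, on a connected domain of dimension $d\ge2$. The family is incomplete in exactly three cases: all orbitals vanish on one hypersurface, all orbital ratios depend locally on one real coordinate, or all members are the same real determinant up to gauge. For example, a plane-wave determinant is complete precisely when its momenta are neither collinear nor centrally symmetric. We also prove that real determinants miss physical ground states. For every bound Coulomb atom or molecule with at least three electrons and both spins present, a product of real spin-up and spin-down determinants has an energy error bounded away from zero, uniformly in the orbitals and the bosonic factor. For six or more bound spin-polarized electrons, each determinant of real-valued analytic orbitals has a strictly positive error.

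---

*Fixed determinants and completeness.*—A Slater–Jastrow wave function assigns antisymmetry to a determinant and correlation to a symmetric factor. That factor cannot remove the zeros of the determinant, which is the origin of the fixed-node error of quantum Monte Carlo [1,2]. The same zeros obstruct uniform approximation, for which several determinants are used [3,4]. Carleo and Rossi [5] found that they need not obstruct approximation in energy. The Vandermonde determinant in $r^{(1)}+ir^{(2)}$ vanishes only in codimension two, and a logarithmic cutoff then shows that its bosonic multiples are dense in the fermionic space $H^1$. They also noted that the cutoff fails for a real Vandermonde determinant.

How far does this extend to the determinants used in calculations? Complex wave functions are expected to vanish in codimension two, as in the fixed-phase method [6]. This expectation does not decide any given case, since the real and imaginary parts of a determinant can share a nodal hypersurface.

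Incompleteness also leaves open whether the ground state is missed. For lithium, the Hartree–Fock node gives $-7.478060(3)$ hartree against the reference value $-7.47806032$ [7], although a perturbative argument indicates that this node is inexact [8]. For beryllium, and for larger model systems with paired trial states, correlation was found to change the number of nodal cells [7,9]. We know of no proof of a positive error for general atoms and molecules.

In this Letter we classify the complete families of analytic determinants and prove such an energy lower bound (Table I).

**Table I.** Fixed determinants times unrestricted bosonic factors.

| Work | Determinants | Result |
|---|---|---|
| Carleo and Rossi [5] | complex Vandermonde | complete in $H^1$ |
| White and Stillinger [8] | Hartree–Fock, lithium | node inexact (perturbative) |
| **This work** | any finite family, analytic orbitals, $d\ge2$ | complete in $H^1$ exactly when (a)–(c) below all fail |
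| **This work** | real $D_\uparrow D_\downarrow$, $N_\uparrow\ge2$, $N_\downarrow\ge1$ | uniform energy gap for each bound Coulomb system |

*Wave function and orbital spaces.*—Let $d\ge2$ and $N\ge2$, and let $\Omega$ be a connected open subset of $\mathbb R^d$ or a flat torus. Functions are complex-valued unless called *real*, and *analytic* means real-analytic. Subscripts $+$ and $-$ denote symmetric and antisymmetric functions.

We call antisymmetric functions $F_1,\dots,F_K$ *complete* if the sums
$$\sum_{\alpha=1}^K F_\alpha\phi_\alpha,\qquad \phi_\alpha\in C^\infty_{c,+}(\Omega^N),$$
are dense in the $H^1$ closure of $C^\infty_{c,-}(\Omega^N)$. If $\Omega$ is $\mathbb R^3$ with finitely many nuclei removed, this closure is all of $H^1_-(\mathbb R^{3N})$. Orbitals may therefore have nuclear cusps.

An *orbital space* $V$ is the complex span of $N$ linearly independent analytic functions $\mathbf u=(u_1,\dots,u_N)$ on $\Omega$. Its determinant is $D_V=\det(\mathbf u(r_1),\dots,\mathbf u(r_N))$. Its *ratios* are the quotients $u/v$ with $u,v\in V$ and $v\neq0$. Two orbital spaces are *gauge equivalent* if $W=gV$, where $g$ is a quotient of analytic functions.

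**Theorem 1.** *The determinants of orbital spaces $V_1,\dots,V_K$ are complete if and only if none of the following holds.*

- *(a) **Common node.** All orbitals of all the spaces vanish on one hypersurface of $\Omega$.*
- *(b) **One coordinate.** The real and imaginary parts of all ratios of all the spaces have pairwise parallel gradients, wherever they are defined.*
- *(c) **One real determinant.** The spaces $V_\alpha$ and their complex conjugates are all gauge equivalent.*

In case (c) the spaces have, up to gauge, a common basis of real functions. For a single determinant with no common node and more than one coordinate, time-reversal symmetry up to gauge is thus the only obstruction. Full proofs are in the Supplemental Material, and we outline the ideas here.

*Rigidity of nodal hypersurfaces.*—The cutoff of Ref. [5] reduces Theorem 1 to deciding when the determinants vanish on a common hypersurface. On such a hypersurface their gradients are all parallel to the normal. At a generic point of it, unless there is a common node, the gradient with respect to a suitable particle is proportional to
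$$\xi_V(r;r_3,\dots,r_N)=\det\big(\mathbf u(r),\nabla\mathbf u(r),\mathbf u(r_3),\dots,\mathbf u(r_N)\big)\in\mathbb C^d. \tag{1}$$
One particle has dropped out of this expression, and the remaining $N-1$ range over an open set. By analyticity the vectors $\xi_V$ of the different spaces are parallel everywhere. This global identity forces (b) or (c).

*Examples.*—The three conditions can be checked for familiar determinants.

**Corollary 2.** *(i) On a flat torus, the determinant of the plane waves $e^{ik\cdot r}$, $k\in\mathcal K$, is complete if and only if $\mathcal K$ lies on no affine line and has no center of symmetry.*

*(ii) Let $u_0,\dots,u_N$ be linearly independent, real and analytic. Suppose that they have no common nodal hypersurface and that the gradients of the ratios $u_a/u_1$ are not all parallel. Let $D$ be the determinant of $u_1,\dots,u_N$, and obtain $D'$ by replacing $u_N$ with $u_0$. Then the pair $D,D'$ is complete. So is the single determinant $D+i\epsilon D'$ for every real $\epsilon\neq0$.*

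A centrally symmetric Fermi sea is therefore incomplete. Moving one particle so that the momenta are noncollinear and have no center makes it complete.

*Extension to the spinful case.*—Write $X=(x_1,\dots,x_{N_\uparrow})$ and $Y=(y_1,\dots,y_{N_\downarrow})$ for the two species, with permutations acting on each separately. The products $D_{\alpha\uparrow}(X)D_{\alpha\downarrow}(Y)$ are complete if and only if the spin-up family and the spin-down family are both complete. For a species with one particle, only (a) is an obstruction.

*A lower bound for Coulomb ground states.*—Now let $\Omega$ be $\mathbb R^3$ without the nuclear positions $R_\nu$, and let
$$H=-\frac12\sum_i\Delta_i-\sum_{i,\nu}\frac{Z_\nu}{|r_i-R_\nu|}+\sum_{i<j}\frac1{|r_i-r_j|}.$$
Let $E_0$ be the bottom of its spectrum in the sector $(N_\uparrow,N_\downarrow)$. We call the system *bound* if $E_0$ is an isolated eigenvalue of finite multiplicity, as it is for neutral atoms and positive ions [10]. For an antisymmetric, locally Lipschitz $F$ on $\Omega^N$, define
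$$E[F]=\inf_{\phi\in C^\infty_{c,+},\ F\phi\neq0}\frac{\langle F\phi,HF\phi\rangle}{\|F\phi\|_2^2},$$
where the numerator is the quadratic form. The factor $\phi$ may be complex and may have zeros. If $F$ is complete, then $E[F]=E_0$.

**Theorem 3.** *Consider any bound atom or molecule.*

*(i) Let $N_\uparrow\ge2$ and $N_\downarrow\ge1$. There is $\delta>0$, depending only on the system and the sector, such that*
$$E[F_\uparrow F_\downarrow]\ge E_0+\delta$$
*for all nonzero, real, antisymmetric, locally Lipschitz functions $F_\uparrow(X)$ and $F_\downarrow(Y)$.*

*(ii) In the same sectors, $E[F]>E_0$ for every real, antisymmetric, analytic $F$ on $\Omega^N$ whose gradient is nonzero at some configuration with $x_1=x_2=y_1$.*

*(iii) Let $N_\downarrow=0$ and $N_\uparrow\ge6$. Then $E[D]>E_0$ for every determinant $D$ of real orbitals that are analytic on $\Omega$.*

Part (ii) covers any finite sum $\sum_\alpha c_\alpha D_{\alpha\uparrow}D_{\alpha\downarrow}$ built from real, analytic orbitals, for all real coefficient vectors outside a proper linear subspace.

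*The role of the cusp.*—When two electrons meet, the $s$-wave and $p$-wave parts of an eigenfunction have different cusp coefficients, $1/2$ and $1/4$ [11,12]. A node that factorizes over spin would force these two parts to carry the same coefficient where it crosses an opposite-spin collision. Factorization of the sign survives $L^2$ limits, which makes the resulting gap uniform.

For equal spins the obstruction appears at third order. Apart from the one-coordinate case, which we exclude separately, it forces the nodal surfaces of real orbital combinations to be umbilic, like spheres and planes. This leaves room for at most five orbitals.

*Discussion.*—Lithium illustrates both theorems. Take hydrogenic orbitals, with $1s$ in the spin-down channel and $1s,\ 2s+i\epsilon\,2p_z$ in the spin-up channel. The optimal energy equals $E_0$ for every real $\epsilon\neq0$ and is strictly larger at $\epsilon=0$. In particular, the Hartree–Fock node $|x_1|=|x_2|$ is not exact.

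The number of bosonic factors also matters. Two suitable real determinants with separate factors are complete. With both spins present and $N\ge3$, a generic real expansion of any finite length with one shared factor misses the ground state.

We obtain no numerical value for $\delta$, no convergence rate, and no classification in $H^2$. Theorem 3 leaves out polarized systems of at most five electrons, among which exact determinantal nodes do occur in special states [7,13].

---

# Supplemental Material

## S1. Notation

A *hypersurface* is a nonempty analytic submanifold of codimension one, not necessarily closed. *Generic* means on an open dense set. A nonzero analytic function on a connected domain is generically nonzero. Such functions therefore have a field of quotients, whose elements we call *meromorphic*.

We use three facts about an orbital space $V$.

**(F1)** The values of $\mathbf u$ span $\mathbb C^N$. Hence, if $c_1,\dots,c_k$ are independent vectors, then $\det(c_1,\dots,c_k,\mathbf u(r_{k+1}),\dots,\mathbf u(r_N))$ is generically nonzero.

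**(F2)** If $g$ is meromorphic and $gV\subset V$, then $g$ is constant. Indeed, multiplication by $g$ has an eigenvector in $V$.

**(F3)** Let $T$ be a tuple of $N-2$ points at which $\mathbf u$ takes independent values. The space $V_T$ of elements of $V$ vanishing on $T$ has dimension two. Extending a basis $v_1,v_2$ of $V_T$ to a basis of $V$ gives
$$D_V(r_1,r_2,T)=c\,[v_1(r_1)v_2(r_2)-v_2(r_1)v_1(r_2)],\qquad c\ne0.$$

The *rank* of $V$ is
$$\max_r\ \dim_{\mathbb C}\operatorname{span}\{\mathbf u(r),\partial_1\mathbf u(r),\dots,\partial_d\mathbf u(r)\}-1.$$
Equivalently, it is the generic dimension of the complex span of the gradients of the ratios. It is at least one, so $\xi_V\not\equiv0$ by (F1).

If the rank is at least two, then $N\ge3$. After relabeling the coordinate directions,
$$J(r,r_4,\dots,r_N):=\det\big(\mathbf u(r),\partial_1\mathbf u(r),\partial_2\mathbf u(r),\mathbf u(r_4),\dots,\mathbf u(r_N)\big) \tag{S1}$$
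is then generically nonzero.

## S2. Reduction to common nodal hypersurfaces

The first lemma is standard. We prove the form that we need.

**Lemma 4.** *Let $F\not\equiv0$ be real and analytic on a connected analytic manifold. Call a zero regular if near it $F=f^kh$, with $f,h$ real and analytic, $\nabla f\neq0$ and $h\neq0$. The other zeros form a closed set covered by countably many submanifolds of codimension two. If $F$ takes both signs, it has a regular zero with $k$ odd.*

*Proof.* Work in countably many charts. A zero of order $k$ lies on a connected component $S$ of $\{f=0,\ \nabla f\neq0\}$, where $f=\partial^\beta F$ for some $|\beta|=k-1$. Thus countably many hypersurfaces cover the zeros.

Suppose that all derivatives of $F$ of order less than $k$ vanish identically on $S$. Then $F=f^kh$ near each point of $S$, and the zeros of order $k$ on $S$ are regular. Otherwise these zeros lie in the zero set of a nonzero analytic function on $S$. The first paragraph, applied to $S$, covers them by countably many submanifolds of codimension two. Regularity is an open condition on the zero set, so the first claim follows.

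Removing a closed set of zero codimension-one Hausdorff measure leaves the manifold connected. If every regular zero had even $k$, the sign of $F$ would extend to a locally constant function on the complement of the nonregular zeros. It would then be constant. ∎

**Lemma 5.** *Antisymmetric analytic functions $F_1,\dots,F_K$ on $\Omega^N$ are complete if and only if there is no hypersurface on which they all vanish. The same holds with two spin species.*

*Proof.* Suppose that they vanish on a hypersurface $\Sigma$. Collisions have codimension $d\ge2$, so $\Sigma$ contains a configuration of distinct points. Antisymmetrizing a small bump at this configuration gives a function with nonzero trace on $\Sigma$. Every sum $\sum F_\alpha\phi_\alpha$ has zero trace, and the local trace is continuous in $H^1$. The family is therefore incomplete.

For the converse we adapt the construction of Ref. [5]. Its deletion lemma states that, for a linear subspace of codimension two and $u\in C_c^\infty$, there are smooth functions $0\le\chi_\epsilon\le1$ vanishing near the subspace such that $u\chi_\epsilon\to u$ in $H^1$.

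Let $\Psi\in C^\infty_{c,-}$ and $G=\sum|F_\alpha|^2$. By hypothesis $G$ has no regular zero. By Lemma 4, the compact set $C=\{G=0\}\cap\operatorname{supp}\Psi$ is covered by compact sets $C_1,C_2,\dots$, each lying in a codimension-two coordinate plane of a chart.

Apply the deletion lemma to a bump equal to one near $C_j$. This gives $\eta_j\in C_c^\infty$ with $0\le\eta_j\le1$, equal to one near $C_j$, and with $\|\eta_j\|_{H^1}\le2^{-j}\epsilon$. Finitely many of these neighborhoods cover $C$. Form $1-\prod_j(1-\eta_j)$ over those indices, and let $\eta$ be its average over permutations. Then $\eta=1$ near $C$ and $\|\eta\|_{H^1}\le\epsilon$.

The functions
$$\phi_\alpha=(1-\eta)\,\Psi\,\overline{F_\alpha}/G$$
extend by zero to elements of $C^\infty_{c,+}$. They satisfy $\Psi-\sum F_\alpha\phi_\alpha=\eta\Psi$, whose $H^1$ norm is at most $C_\Psi\epsilon$. ∎

## S3. A common hypersurface forces one of the three exceptions

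**Proposition 6.** *If $D_{V_1},\dots,D_{V_K}$ vanish on a hypersurface $\Sigma\subset\Omega^N$, then (a), (b) or (c) holds.*

*Proof.* The conjugate determinants also vanish on $\Sigma$, so we add the spaces $\overline{V_\alpha}$ to the family. Locally $\Sigma=\{f=0\}$, with $f$ real and analytic. After shrinking $\Sigma$ and relabeling the particles, $\nabla_1f\neq0$ on $\Sigma$.

*Step 1: a hypersurface involving one particle.* Suppose that $\nabla_jf=0$ on $\Sigma$ for all $j\ge2$. Then locally $\Sigma=S\times U$, where $S$ is a hypersurface of $\Omega$ and $U\subset\Omega^{N-1}$ is open. By (F1), $\mathbf u=0$ on $S$ for every space in the family. This is (a).

In all other cases we may shrink and relabel so that $\nabla_2f\neq0$ on $\Sigma$ as well.

*Step 2: a global identity.* The two maps $\Sigma\to\Omega^{N-1}$ that forget $r_1$ or $r_2$ are submersions, hence open. At a generic point of $\Sigma$, the columns of each Slater matrix are therefore independent once either of the first two is omitted. Since the determinant vanishes,
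$$\mathbf u(r_2)=c_1\mathbf u(r_1)+\sum_{j\ge3}c_j\mathbf u(r_j),\qquad c_1\neq0.$$
Substituting into $\nabla_1D_V=\det(\nabla\mathbf u(r_1),\mathbf u(r_2),\dots,\mathbf u(r_N))$ gives
$$\nabla_1D_V=-c_1\,\xi_V(r_1;r_3,\dots,r_N).$$

On $\Sigma$, the gradient $\nabla D_V$ is a complex multiple of $\nabla f$. Thus every $\xi_V$ is a multiple of the same vector $\nabla_1f$. The arguments $(r_1,r_3,\dots,r_N)$ fill an open set, so analyticity gives
$$\xi_V\wedge\xi_W\equiv0\quad\text{on }\Omega^{N-1} \tag{S2}$$
for all $V,W$ in the family.

*Step 3: all spaces have rank one.* At a generic $r$, the gradients of the ratios of $V$ span a complex line. Writing $\mathbf u=u_1\cdot(\mathbf u/u_1)$ in Eq. (1) shows that $\xi_V$ lies on this line. It spans the line when the other arguments are generic. By (S2), all the spaces have the same line.

The family is closed under conjugation, so this line is spanned by a real vector. This gives (b) at generic points, and by continuity wherever the ratios are defined.

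*Step 4: some space $V$ has rank at least two.* Let $W$ be any member of the family. We show that $W=gV$, which gives (c).

For $T=(r,r_4,\dots,r_N)$ and $a=1,2$, use the components of Eq. (1) to define
$$v_a=\xi_V^{(a)}(r;\,\cdot\,,r_4,\dots,r_N)\in V_T,\qquad w_a=\xi_W^{(a)}(r;\,\cdot\,,r_4,\dots,r_N)\in W_T.$$
At the point $r$ we have $\partial_1v_1=\partial_2v_2=0$ and $\partial_2v_1=-\partial_1v_2=J(T)$. Hence $v_1,v_2$ is a basis of $V_T$ for generic $T$.

By (S2), $\xi_W$ is a nonzero meromorphic multiple of $\xi_V$. Thus $w_1\not\equiv0$ for generic $T$, and $w_a=g_Tv_a$ with $g_T=w_1/v_1$. For such $T$ the functions $w_1,w_2$ form a basis of $W_T$, and (F3) gives
$$D_W(r_1,r_2,T)=c_T\,g_T(r_1)\,g_T(r_2)\,D_V(r_1,r_2,T).$$
The mixed derivatives of $\log(D_W/D_V)$ in $r_1$ and $r_2$ therefore vanish. By continuity this holds wherever both determinants are nonzero. By symmetry it holds for every pair of particles.

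Choose a product of balls on which neither determinant vanishes. There $\nabla_1\log(D_W/D_V)$ depends only on $r_1$, so
$$D_W(\,\cdot\,,r_2,\dots,r_N)=h(r_2,\dots,r_N)\;g\;D_V(\,\cdot\,,r_2,\dots,r_N),\qquad h\neq0.$$
Here $g$ is the quotient $D_W/D_V$ at one fixed value of $(r_2,\dots,r_N)$. It is meromorphic on $\Omega$, and the identity extends to all $r_1$.

By (F1), no nonzero linear functional on $V$ annihilates $D_V(\,\cdot\,,r_2,\dots,r_N)$ for an open set of $(r_2,\dots,r_N)$. These functions therefore span $V$. Hence $gV\subset W$, and equality follows from the dimensions. ∎

## S4. Proof of Theorem 1 and the spinful extension

By Lemma 5 and Proposition 6, it remains to find a common nodal hypersurface in each exceptional case.

In case (a), take $\{r_1\in S\}$, where $S$ is the common node.

In case (b), let $t$ be a nonconstant real or imaginary part of a ratio. Choose a coordinate box on which $t$ is one of the coordinates and the first orbital of each space has no zero. On this box each $\mathbf u/u_1$ is a function of $t$. All the determinants vanish on $\{t(r_1)=t(r_2)\}$.

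In case (c), write $\overline{V_1}=gV_1$. The antilinear map $\Theta u=\bar u/g$ of $V_1$ satisfies $\Theta^2u=|g|^{-2}u$. By (F2), $|g|$ is constant, and we normalize it to one. Then $\Theta$ is an antilinear involution, so it fixes a basis $u_1,\dots,u_N$. The ratios $u_a/u_1$ are real.

Now restrict all particles to a ball on which $u_1$ and the gauge factors are analytic and nonzero. Every determinant is then a nonvanishing multiple of $\det(u_a(r_j)/u_1(r_j))$. This real antisymmetric function takes both signs, so Lemma 4 supplies a nodal hypersurface. Theorem 1 follows. ∎

For two species, a common nodal hypersurface of either species gives one for the products. Conversely, suppose that all the products vanish on $\Sigma=\{f=0\}$. After shrinking, and exchanging the species if necessary, $\nabla_Xf\neq0$. The projection of $\Sigma$ to the $Y$ variables is then open, so we can shrink further until no $D_{\alpha\downarrow}$ vanishes on $\Sigma$. A slice at fixed $Y$ is a common nodal hypersurface of the $D_{\alpha\uparrow}$. Lemma 5 gives the stated criterion.

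## S5. Proof of Corollary 2

(i) Plane waves have no zeros, so (a) fails. The real and imaginary parts of $e^{i(k-k')\cdot r}$ have gradients along $k-k'$. Thus (b) holds exactly when $\mathcal K$ is collinear.

If $\mathcal K=q-\mathcal K$, then $\overline V=e^{-iq\cdot r}V$ and (c) holds. Conversely, suppose that $\overline V=gV$. Both spaces are translation invariant, so (F2) shows that $g(\cdot+a)/g$ is constant for every $a$. For $k\in\mathcal K$, the function $ge^{ik\cdot r}\in\overline V$ is then an eigenfunction of all translations. Hence $g$ is a multiple of a plane wave, and $-\mathcal K$ is a translate of $\mathcal K$.

(ii) Let $V,V'$ be the orbital spaces of $D,D'$. Conditions (a) and (b) fail by hypothesis. Suppose that (c) holds. Then $V'=gV$, and $g$ is nonconstant because $V'\neq V$.

Put $V^{(k)}=\{h:\ h,gh,\dots,g^kh\in V\}$. For $h\in V^{(k)}$ we have $g^{k+1}h\in V'$. Since $V\cap V'$ is a hyperplane of $V'$, the dimension of $V^{(k)}$ drops by at most one at each step. There is therefore a nonzero $h\in V^{(N-1)}$.

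The powers of $g$ are linearly independent, so $h,gh,\dots,g^Nh$ span $V+V'$. Every ratio $u_a/u_1$ is then a rational function of $g$. Its gradient is real and is a complex multiple of $\nabla g$, so all these gradients are parallel. This contradicts the hypothesis, and the pair is complete.

Finally, the zeros of $D+i\epsilon D'$ are the common zeros of $D$ and $D'$. Lemma 5 gives the last claim. ∎

## S6. The cusp lemma

Let $\psi\neq0$ be a real eigenfunction of $H$, with eigenvalue $E$. It is continuous [11]. It is analytic at configurations with no electron–electron or electron–nucleus coincidence. These form a connected dense set, so $\psi$ vanishes on no open set.

A *simple collision* is a configuration $p$ with $r_i=r_j$ for one pair and no other coincidence. Near $p$ we use the coordinate $\rho=r_i-r_j$. We collect the midpoint of the pair and the other positions, measured from $p$, in a variable $z$. Set $\mathcal E=\rho\cdot\nabla_\rho$.

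We use the following theorem of Fournais *et al.* [14, Theorem 1.4 and Remark 1.6]: near a simple collision,
$$\psi=A+|\rho|B\qquad\text{with }A,B\text{ analytic}. \tag{S3}$$
Taking real parts, we may assume that $A$ and $B$ are real.

We also need a uniqueness property of such decompositions.

**(F4)** Let $A,B$ be analytic, and suppose that $A+|\rho|B=0$ on an analytic manifold $M\ni p$ of codimension zero or one. Then $A=B=0$ on $M$ near $p$.

To see this, take a generic line through $p$ in a chart of $M$, with parameter $s$. Along it $|\rho|=|s|e(s)$, with $e$ analytic and positive near zero. The analytic functions $A+seB$ and $A-seB$ vanish for $s>0$ and $s<0$ respectively. Both vanish identically, so $A=B=0$ on the line.

**Lemma 7 (Cusp lemma).** *Let $p$ be a simple collision. Let $f=f_1\cdots f_k$, where the $f_l$ are real, analytic, vanish at $p$, and have nonzero, pairwise nonparallel gradients there. If $f\psi\ge0$ near $p$, then*
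$$\mathcal Ef=hf+|\rho|^2h' \tag{S4}$$
*for some functions $h,h'$ analytic near $p$. If $k=1$, then $\nabla_if(p)=\pm\nabla_jf(p)$.*

*Proof.* Near $p$, write $H-E=L+1/|\rho|$, where $L=-\frac12\Delta+\mathcal V$ and $\mathcal V$ is analytic. The full Laplacian satisfies
$$\Delta(|\rho|B)=|\rho|\Delta B+\frac4{|\rho|}(\mathcal E+1)B.$$
Insert (S3) into the eigenvalue equation, multiply by $|\rho|$, and apply (F4). The result is
$$LA+B=0,\qquad |\rho|^2LB-2(\mathcal E+1)B+A=0. \tag{S5}$$

Let $m$ be the smaller of the vanishing orders of $A$ and $B$ at $p$. Let $A_m,B_m$ be their Taylor terms of degree $m$. The lowest-order parts of (S5) give
$$\Delta A_m=0,\qquad \Delta(|\rho|B_m)=2A_m/|\rho|\quad(\rho\neq0).$$
If $B_m=0$, then $A_m=0$. If $A_m=0$, then $|\rho|B_m$ is locally bounded and harmonic off a subspace of codimension three. The singularity is removable, so this function is analytic, and (F4) gives $B_m=0$. Hence both $A_m$ and $B_m$ are nonzero.

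The function $f$ changes sign across generic points of each hypersurface $\{f_l=0\}$. By continuity, $\psi$ vanishes on these hypersurfaces. By (F4), so do $A$ and $B$. Dividing by the factors one at a time gives $A=fa$ and $B=fb$, with $a,b$ analytic. In particular $m\ge k$.

Let $P$ be the leading Taylor term of $f$, which has degree $k$. Since $\psi=A_m+O(|(\rho,z)|^{m+1})$, the hypothesis gives $PA_m\ge0$. We now use a classical argument on harmonic polynomials [15]. If $m>k$, then $A_m$ is orthogonal to $P$ on a Euclidean sphere centered at $p$. This is impossible, because $PA_m$ is nonnegative and not identically zero. Thus $m=k$ and $b(p)\neq0$.

The second equation in (S5) now reads
$$2b\,\mathcal Ef=(a-2b-2\mathcal Eb)f+|\rho|^2LB,$$
which proves (S4).

For $k=1$, write $P=v\cdot\rho+w\cdot z$. The linear part of (S4) is $v\cdot\rho=h(p)P$, so $v=0$ or $w=0$. In the first case $\nabla_if(p)=\nabla_jf(p)$. In the second, $\nabla_if(p)=-\nabla_jf(p)$. ∎

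## S7. Excluded signs when both spins are present

**Proposition 8.** *Let $N_\uparrow\ge2$ and $N_\downarrow\ge1$, and let $\psi\neq0$ be a real eigenfunction in this sector.*

*(i) The inequality*
$$\psi(X,Y)\,\psi(X,Y')\,\psi(X',Y)\,\psi(X',Y')\ge0 \tag{S6}$$
*fails for some $X,X',Y,Y'$.*

*(ii) If $F$ is as in Theorem 3(ii), then $F\psi$ is negative somewhere.*

*Proof.* (i) Assume (S6). Choose a configuration $(X^0,Y^0)$ without coincidences at which $\psi\neq0$. On a neighborhood $\mathcal U$ of $Y^0$, the function $\psi(X^0,\cdot)$ has a constant nonzero sign. Hence
$$\psi(X,Y)\,\psi(X,Y^0)\ge0\qquad\text{for all }X\text{ and all }Y\in\mathcal U. \tag{S7}$$

Choose a ball $\mathcal B$ around $y_1^0$ containing no nucleus and no other $y^0_j$. Take it small enough that $(y,y_2^0,\dots)\in\mathcal U$ for all $y\in\mathcal B$. Let $U$ be the set of $X$ whose entries are distinct points of $\mathcal B\setminus\{y_1^0\}$. This set is open, connected and permutation invariant.

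The function $\psi(\cdot,Y^0)$ is analytic on the connected set of all $X$ for which $(X,Y^0)$ has no coincidence. It is nonzero at $X^0$, so it does not vanish identically on $U$. By antisymmetry it takes both signs on $U$. Lemma 4 gives $X^*\in U$ near which it has the sign of an analytic function $f(X)$, with $f(X^*)=0$ and $\nabla_{x_i}f(X^*)\neq0$ for some $i$.

The configuration $p=(X^*;x_i^*,y_2^0,\dots)$ is a simple collision of $x_i$ and $y_1$. By (S7), $f\psi\ge0$ near $p$. But $\nabla_{y_1}f=0$ and $\nabla_{x_i}f\neq0$, which contradicts Lemma 7.

(ii) Let $p_0$ be a configuration with $x_1=x_2=y_1$ and $\nabla F(p_0)\neq0$. Since $F$ vanishes on $\{x_1=x_2\}$, at $p_0$ we have
$$\nabla_{x_1}F=-\nabla_{x_2}F\neq0,\qquad\nabla_{y_1}F=0.$$
The restriction of $F$ to $\Lambda=\{x_1=y_1\}$ therefore has nonzero gradient at $p_0$. Its nearby zeros form a hypersurface of $\Lambda$. Further coincidences have codimension three in $\Lambda$, so this hypersurface contains simple collisions $p$ arbitrarily close to $p_0$.

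For $p$ close enough, $\nabla_{x_1}F(p)\neq\pm\nabla_{y_1}F(p)$. Lemma 7 with $f=F$ rules out $F\psi\ge0$. ∎

For $F=D_V(X)D_W(Y)$, the gradient in $x_1$ at $x_1=x_2=y_1=x$ is $-\xi_V(x;x_3,\dots)D_W(x,y_2,\dots)$. This is not identically zero. For a finite sum of such products, the coefficient vectors violating the gradient hypothesis therefore form a proper linear subspace, as stated after Theorem 3.

## S8. Excluded signs for spin-polarized electrons

**Proposition 9.** *Let $N\ge3$, and let $D$ be a determinant of real orbitals analytic on $\Omega$. If a real eigenfunction $\psi\neq0$ satisfies $D\psi\ge0$, then $N\le5$.*

*Proof.* Here $V$ denotes the real span of the orbitals.

*Step 1: rank one is impossible.* In rank one, condition (b) holds. On the box of Sec. S4, write $\mathbf u=u_1\mathbf q(t)$. The components of $\mathbf q$ are independent analytic functions, so their Wronskian is nonzero at some $t_0$. When all the values $t_j=t(r_j)$ are near $t_0$, $D$ is a nonvanishing multiple of $\prod_{i<j}(t_i-t_j)$.

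In this region choose a simple collision $p$ with $r_1=r_2$ and $t_3=t_1$, and with $t_1,t_4,\dots,t_N$ distinct. Lemma 7 applies to $f=\pm(t_1-t_2)(t_1-t_3)(t_2-t_3)$. Up to sign, the leading term of $f$ is
$$P=(v\cdot\rho)\,\tau^2-\tfrac14(v\cdot\rho)^3,$$
where $v\neq0$ and $\tau$ is a nonzero linear form in $z$.

By (S4), the polynomial $\mathcal EP-h(p)P$ is divisible by $\rho\cdot\rho$. Evaluate it at a complex $\rho$ with $\rho\cdot\rho=0$ and $v\cdot\rho\neq0$. The coefficient of $\tau^2$ gives $h(p)=1$, while the remaining term gives $h(p)=3$. Hence the rank is at least two.

*Step 2: a third-order identity.* Let $T=(r_3,\dots,r_N)$. Call $(R,T)$ *good* if:

- its $N-1$ points are distinct, and $u:=D(\,\cdot\,,R,T)$ has nonzero gradient at each of them;
- the vectors $\mathbf u(R),\partial_1\mathbf u(R),\partial_2\mathbf u(R)$ are independent;
- the determinant $J$ of Eq. (S1) is nonzero for every ordering of $T$.

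The gradients in the first condition are values of $\pm\xi_V$, so good tuples form an open dense set. For a good tuple, $u$ is the only element of $V$, up to scale, that vanishes at all $N-1$ points.

Fix a good tuple, and choose $w\in V_T$ with $w(R)=1$. By (F3),
$$D(r_1,r_2,T)=u(r_1)w(r_2)-w(r_1)u(r_2).$$
Apply Lemma 7 to $f=D$ at $p=(R,R,T)$. The linear part of $D$ is $\nabla u(R)\cdot\rho$, so $h(p)=1$.

Let $e,e'$ be an orthonormal basis of $\nabla u(R)^\perp$, and put $n=e+ie'$. Then $n\cdot n=0$ and $\partial_nu(R)=0$. Equation (S4) extends to complex arguments near $p$. It shows that $G(s)=D(R+sn,R-sn,T)$ satisfies $sG'=hG$.

A nonzero solution of this equation vanishes at $s=0$ to order $h(p)=1$. Since $G'(0)=2\partial_nu(R)=0$, we get $G\equiv0$. The coefficient of $s^3$ now shows that the complex-valued linear functional
$$\lambda(v)=\partial_n^3u(R)\,v(R)-3\,\partial_n^2u(R)\,\partial_nv(R),\qquad v\in V,$$
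vanishes on $w$. It also vanishes on $u$, and hence on $V_T$.

*Step 3: the functional is zero.* Identify $\lambda$ with the vector $(\lambda(u_a))_a$. Since it vanishes on $V_T$,
$$\lambda=\sum_{j\ge3}c_j\,\mathbf u(r_j).$$
Move one point $r_j$ slightly along the surface $\{u=0\}$. The tuple remains good and determines the same $u$ up to scale. The displayed expansion of the fixed vector $\lambda$ therefore persists, with smooth coefficients.

Suppose that $c_j\neq0$. Differentiating the expansion places both tangential derivatives of $\mathbf u$ at $r_j$ in the span of $\mathbf u(r_3),\dots,\mathbf u(r_N)$. These $N-2$ vectors and all three derivatives at $r_j$ then span at most $N-1$ dimensions. This contradicts $J\neq0$, so $\lambda=0$.

If $\partial_n^2u(R)\neq0$, it follows that $\partial_n\mathbf u(R)$ is a multiple of the real vector $\mathbf u(R)$. So are $\partial_e\mathbf u(R)$ and $\partial_{e'}\mathbf u(R)$, contradicting the second condition for a good tuple. Thus $\partial_n^2u(R)=0$. Equivalently,
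$$\operatorname{Hess}u(R)\ \text{restricted to}\ \nabla u(R)^\perp\ \text{is a multiple of the identity.} \tag{S8}$$

*Step 4: at most five orbitals.* Every element of $V$ that vanishes at $R$ and is close to $u$ has zeros near $r_3,\dots,r_N$. Up to scale, it therefore comes from a good tuple and satisfies (S8). The set
$$\{u\in V:\ u(R)=0,\ \nabla u(R)\neq0\}$$
is connected, because the gradients fill a space of dimension at least two. Condition (S8) is analytic on this set, so it holds throughout.

Let $v\in V$ satisfy $v(R)=0$ and $\nabla v(R)=0$. Comparing (S8) for $u$ and $u+v$ shows that $\operatorname{Hess}v(R)$ is scalar on every plane $\nabla u(R)^\perp$. These planes include all the planes through some line, so $\operatorname{Hess}v(R)$ is scalar on $\mathbb R^3$. By duality, each vector
$$\partial_a\partial_b\mathbf u-\tfrac13\delta_{ab}\Delta\mathbf u \tag{S9}$$
is a linear combination of $\mathbf u,\partial_1\mathbf u,\partial_2\mathbf u,\partial_3\mathbf u$ at $R$. This holds for an open set of $R$. On a smaller open set the coefficients can be chosen analytic.

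On that set, let $\mathcal M$ consist of the combinations of $\mathbf u,\partial_1\mathbf u,\partial_2\mathbf u,\partial_3\mathbf u,\Delta\mathbf u$ with analytic coefficients. It contains all second derivatives of $\mathbf u$, and hence all first derivatives of (S9). For $b\neq a$,
$$\tfrac13\partial_a\Delta\mathbf u=\partial_b(\partial_a\partial_b\mathbf u)-\partial_a\big(\partial_b^2\mathbf u-\tfrac13\Delta\mathbf u\big)\in\mathcal M.$$
Thus $\mathcal M$ is closed under differentiation. The Taylor coefficients of $\mathbf u$ at a point span at most five dimensions. They span $\mathbb R^N$, because the orbitals are analytic and independent. Hence $N\le5$. ∎

## S9. Passage from signs to energies

We now prove Theorem 3. If one of its parts fails, there are normalized trial functions $F_n\phi_n$ whose energies tend to $E_0$. In part (i), $F_n=F_{n\uparrow}F_{n\downarrow}$. In parts (ii) and (iii), $F_n$ is the fixed function $F$ or $D$.

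Put $\psi_n=F_n|\phi_n|$. This function is real, antisymmetric, normalized, Lipschitz and compactly supported. Almost everywhere,
$$|\nabla\psi_n|=\big|\nabla|F_n\phi_n|\big|\le|\nabla(F_n\phi_n)|,$$
so the energy of $\psi_n$ also tends to $E_0$.

Since $E_0$ is isolated, the $L^2$ distance from $\psi_n$ to the ground-state space tends to zero. That space is finite-dimensional. A subsequence therefore converges, in $L^2$ and almost everywhere, to a real normalized ground state $\psi$.

In part (i), each $\psi_n$ satisfies (S6), because every factor $F_{n\uparrow}$ and $F_{n\downarrow}$ in the product appears squared. The inequality passes to $\psi$ almost everywhere, and then everywhere by continuity. This contradicts Proposition 8(i).

In parts (ii) and (iii), the limit satisfies $F\psi\ge0$ or $D\psi\ge0$. This contradicts Proposition 8(ii) or Proposition 9, respectively. ∎
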